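# Optimal deterministic block iterative procedures for convex feasibility in Hilbert spaces and for linear inequalities in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block iterative procedure reaches its constraints through weighted averages. We determine, up to constant factors, how many such averages a deterministic procedure needs when it may choose the weights after seeing all scalar residuals.

For $m$ closed convex subsets of an infinite-dimensional Hilbert space with a common point in the unit ball, finding a point of norm at most $2$ within distance $\varepsilon\le 1/2$ of every set takes, in the worst case, on the order of
$$\min\{\varepsilon^{-2},\ \varepsilon^{-1}+(\varepsilon^{-1}\log m)^{2/3}\}$$
block evaluations, for all $2\le m\le\infty$. For $m\ge\varepsilon^{-3}$ linear inequalities in an infinite-dimensional $L^p$ space, $1<p<\infty$, with normals of norm at most one and a solution in the unit ball, the order is $\min\{\varepsilon^{-s},(\varepsilon^{-1}\log m)^{s/(s+1)}\}$, where $s=\max\{p,2\}$. In particular, for countably infinite families in these two problems, averaging gives no worst-case advantage over using one violated constraint at a time.

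**MSC:** 47H09; 47J25; 90C25; 90C60

**Keywords:** block iterative procedure; hybrid projection method; convex feasibility problem; oracle complexity; strong convergence

## 1 Introduction

All spaces in this paper are real. We write $E$ for a Banach space, $E^*$ for its dual, $J$ for the normalized duality mapping and $H$ for a Hilbert space. If $E$ is smooth, strictly convex and reflexive, we put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ and denote by $\Pi_Cx$ the minimizer of $\phi(\cdot,x)$ over a closed convex set $C$. In $H$ this is the metric projection $P_Cx$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

Block iterations were studied by Aharoni and Censor [1] and, in Banach spaces, in [2–4]. Phuangphoo and Kumam [5] combined them with the shrinking projection method of [6] for two countable families of mappings. One case of their result reads as follows.

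**Theorem PK** [5, Theorem 3.3] *Let $E$ be uniformly smooth and strictly convex with the Kadec–Klee property. Let $T_i,S_i$ $(i\ge1)$ be closed quasi-$\phi$-nonexpansive self-mappings of a closed convex set $K_0$, with a nonempty bounded set $\Omega$ of common fixed points. Starting from $x_0\in K_0$, put*
$$
\begin{cases}
y_n=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i\ge1}\beta_{n,i}JT_ix_n\big),\\
z_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i\ge1}\alpha_{n,i}JS_iy_n\big),\\
K_{n+1}=\{v\in K_n:\max\{\phi(v,y_n),\phi(v,z_n)\}\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{K_{n+1}}x_0 .
\end{cases}\tag{1.1}
$$
*If the weights are probability vectors with $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for each $i\ge1$, then $x_n\to\Pi_\Omega x_0$.*

In (1.1) an entire infinite family is compressed into one vector, and so into one cut. The theorem does not say what this compression achieves. How fast can such a procedure be if its weights are chosen as well as possible? How does the answer change as a finite family grows into a countable one? To make these questions precise, let $I$ be an index set of cardinality $m$, $2\le m\le\infty$, and describe the constraints by differentiable convex functions $f=(f_i)_{i\in I}$.

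**Definition 1.1** In a *round*, a procedure chooses a point $x$ and receives the numbers $f_i(x)$, $i\in I$. It then chooses $\beta\in\ell^1(I)$ and receives $\sum_i\beta_i\nabla f_i(x)$. A *block procedure* is a deterministic rule that performs rounds and finally returns a point. It has no other access to $f$, and its other computations are unrestricted.

We consider two problems, always with $0<\varepsilon\le1/2$.

**(A1)** $E$ is an infinite-dimensional $L^p$ space, $1<p<\infty$, and $f_i(x)=\langle x,a_i\rangle-b_i$ with $\|a_i\|\le1$. The system $f_i\le0$ has a solution in the closed unit ball. Find $x$ with $\sup_if_i(x)\le\varepsilon$.

**(A2)** $H$ is infinite-dimensional, the sets $C_i\subset H$ are closed and convex, and $f_i=\frac12d(\cdot,C_i)^2$. The set $\Omega=\bigcap_iC_i$ meets the closed unit ball. Find $x$ with $\|x\|\le2$ and $\sup_id(x,C_i)\le\varepsilon$.

Let $N_E(m,\varepsilon)$ and $N^{\rm cvx}(m,\varepsilon)$ be the least numbers of rounds with which a block procedure solves every instance of (A1) and (A2), respectively.

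**Remark 1.2** In (A2) we have $\nabla f_i=\mathrm{Id}-P_{C_i}$. So an iteration of (1.1) for projections takes two rounds, even if its weights depend on the distances to all the sets. In (A1) a round is a pair of matrix–vector products.

The perceptron argument [7] gives $N^{\rm cvx}=O(\varepsilon^{-2})$. Smoothing the maximum as in Nesterov [8] gives $O(\varepsilon^{-1}\sqrt{\log m})$. The closest earlier results known to us concern linear constraints.

**Theorem KS** (Kornowski and Shamir [9]) *A deterministic algorithm that finds a linear separator for Euclidean data of margin $\varepsilon$ needs, in the worst case, at least $\varepsilon^{-2/3}$ matrix–vector products, up to logarithmic factors.*

**Theorem KOS** (Karmarkar, O'Carroll and Sidford [11], improving [10]) *Matrix games over a simplex and a Euclidean ball, or over two simplices, can be solved to accuracy $\varepsilon$ with $\varepsilon^{-2/3}$ matrix–vector products, up to factors polylogarithmic in $1/\varepsilon$ and the size of the matrix.*

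These results leave open the dependence on $m$, which is decisive for countable families, and they do not treat nonlinear constraints. With $\log\infty=\infty$ and $s=\max\{p,2\}$, put
$$
\Psi_s(m,\varepsilon)=\min\Big\{\frac1{\varepsilon^{s}},\Big(\frac{\log m}{\varepsilon}\Big)^{\frac s{s+1}}\Big\},\qquad
\Psi(m,\varepsilon)=\min\Big\{\frac1{\varepsilon^{2}},\ \frac1\varepsilon+\Big(\frac{\log m}{\varepsilon}\Big)^{\frac23}\Big\}.
$$
We prove that $N_E\asymp\Psi_s$ when $m\ge\varepsilon^{-3}$, and that $N^{\rm cvx}\asymp\Psi$ for all $m\ge2$. No logarithmic factor is lost. Thus (A2) has three regimes:

| Size of the family | Order of the number of rounds |
|---|---|
| $\log m\le\varepsilon^{-1/2}$ | $\varepsilon^{-1}$, as for two sets |
| $\varepsilon^{-1/2}\le\log m\le\varepsilon^{-2}$ | $(\varepsilon^{-1}\log m)^{2/3}$ |
| $\log m\ge\varepsilon^{-2}$, including $m=\infty$ | $\varepsilon^{-2}$ |

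Several ideas come from earlier work. Learning a model of the matrix during the iteration is from [10, 11], and minimizing a soft maximum over small balls is from [12]. Penalizing exponential weights by squared prediction errors is a device of online learning [13, 14]. Alternating cuts with descent steps follows accelerated level methods [15]. The lower bounds use resisting oracles [16, 17], and they build the matrix from telescoping differences, as in [9].

## 2 Preliminaries

**Lemma 2.1** [17, 18] *If $f:H\to\mathbb R$ is convex and has a nonexpansive gradient, then*
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle x-y,\nabla f(y)\rangle\le\tfrac12\|x-y\|^2 .$$
*In particular, $\|\nabla f\|^2\le2f$ if $\min f=0$.*

On $L^p$ let $D_p(x,y)=\|x\|^p-\|y\|^p-p\int|y|^{p-2}y\,(x-y)$.

**Lemma 2.2** *The following hold in $L^p$, with constants depending only on $p$.*

1. *$D_p(y+u,y)\asymp\int(|y|+|u|)^{p-2}u^2$. Hence $D_p(y+u,y)\ge c\|u\|^p$ if $p\ge2$.*
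2. *If $p\le2$, then $\|y+u\|^2\ge\|y\|^2+2\langle u,Jy\rangle+(p-1)\|u\|^2$.*
3. *If $y^+$ minimizes $D_p(\cdot,y)$ over a closed convex set containing $x$, then $D_p(x,y)\ge D_p(x,y^+)+D_p(y^+,y)$.*

These facts are standard. In (1), the ratio of the integrands depends only on $u/y$, is positive and continuous, and has positive finite limits at $0$ and $\pm\infty$. For (2) see [19]. Part (3) is the first-order optimality condition at $y^+$.

In the next two lemmas $m$ is finite, and operations on vectors of $\mathbb R^m$ are coordinatewise. For a positive probability vector $w$ and $\nu>0$, put
$$
\Lambda_\nu(\xi)=\nu\log\sum_iw_ie^{\xi_i/\nu}=\max_\beta\{\langle\beta,\xi\rangle-\nu\,\mathrm{KL}(\beta|w)\}.\tag{2.1}
$$
Here $\beta$ runs over probability vectors and $\mathrm{KL}(\beta|w)=\sum\beta_i\log(\beta_i/w_i)$. The maximum is attained at $\beta_i\propto w_ie^{\xi_i/\nu}$.

**Lemma 2.3** *$\Lambda_\nu(\xi)$ is nondecreasing in $\xi$ and nonincreasing in $\nu$. Moreover:*

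1. *$\Lambda_{\nu+\nu'}(\xi+\xi')\le\Lambda_\nu(\xi)+\Lambda_{\nu'}(\xi')$.*
2. *If $|\xi|\le\nu$ and $\langle w,\xi\rangle=0$, then $\Lambda_\nu(\xi)\le\langle w,\xi^2\rangle/\nu$.*
3. *If $0\le\xi\le\nu$, then $\Lambda_\nu(-\xi)\le-\frac12\langle w,\xi\rangle$.*
4. *Let $M_\mu(\xi)=\mu\log(\frac1m\sum_ie^{\xi_i/\mu})$, and let $w_i\propto e^{\xi_i/\mu}$ be the Gibbs weights of $\xi$. Then*
$$M_\mu(\xi+\xi')=M_\mu(\xi)+\Lambda_\mu(\xi'),\qquad \max_i\xi_i-\mu\log m\le M_\mu(\xi)\le\langle w,\xi\rangle .$$

*Proof* Monotonicity, (1) and (4) follow from (2.1). For (2) use $e^t\le1+t+t^2$ on $[-1,1]$. For (3) use $e^{-t}\le1-t/2$ on $[0,1]$. □

The following lemma selects the block weights.

**Lemma 2.4** *Let $U\subset E$ be nonempty, convex and weakly compact. Let $h_i(u)=c_i+\langle u,a_i\rangle$ and $e_i(u)=\langle u,a_i-\hat a_i\rangle$, where $a_i,\hat a_i\in E^*$ and $|e_i|\le\nu/2$ on $U$. Knowing only $U,w,\nu$, the $c_i$, the $\hat a_i$ and the single functional $\sum w_ia_i$, one can choose $u\in U$ and a probability vector $\beta$ such that, for every $u'\in U$,*
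$$
\Lambda_{3\nu}(h(u))\le\langle\beta,h(u')\rangle-\nu\,\mathrm{KL}(\beta|w)+\tfrac1\nu\langle w,e(u)^2+e(u')^2\rangle .\tag{2.2}
$$

*Proof* Put $\tilde e_i=e_i-\langle w,e\rangle$. The affine functions $\hat h_i=h_i-\tilde e_i$ are determined by the data. Let $u$ minimize $\Lambda_{2\nu}(\hat h(\cdot))$ over $U$, and let $\beta_i\propto w_ie^{\hat h_i(u)/2\nu}$. Optimality gives $\langle\beta,\hat h(u)\rangle\le\langle\beta,\hat h(u')\rangle$. Hence, by (2.1),
$$
\Lambda_{2\nu}(\hat h(u))\le\langle\beta,\hat h(u')\rangle-2\nu\,\mathrm{KL}(\beta|w)
\le\langle\beta,h(u')\rangle-\nu\,\mathrm{KL}(\beta|w)+\Lambda_\nu(-\tilde e(u')).
$$
Also $\Lambda_{3\nu}(h(u))\le\Lambda_{2\nu}(\hat h(u))+\Lambda_\nu(\tilde e(u))$. Now apply Lemma 2.3(2) twice, using $\langle w,\tilde e^2\rangle\le\langle w,e^2\rangle$. □

The last two lemmas serve the lower bounds.

**Lemma 2.5** *Let $A$ be a finite set, $\ell\ge1$, and $Y\subset\mathbb R^A$ a subspace of dimension less than $n$. There is $\alpha\in[0,\ell]^A$, with at most $|A|/\ell+n^2$ nonzero entries, such that*
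$$\sum\alpha_i\beta_i=\sum\beta_i\quad\text{and}\quad\sum\alpha_i\beta_i^2=\sum\beta_i^2\qquad(\beta\in Y).$$

*Proof* Together with $\sum\alpha_i=|A|$, these conditions amount to at most $n(n+1)/2\le n^2$ linear equations, which $\alpha\equiv1$ satisfies. Take a vertex of the polytope of solutions in $[0,\ell]^A$. At most $n^2$ of its entries lie in $(0,\ell)$, and at most $|A|/\ell$ equal $\ell$. □

**Lemma 2.6** *Let $E$ be as in (A1), and let $x_1,\dots,x_n\in E$ be presented one at a time. One can answer each $x_t$ with some $v_t\in E^*$, $\|v_t\|\le5$, vanishing at $x_1,\dots,x_t$, in such a way that some $x^*$ in the unit ball satisfies $\langle x^*,v_t\rangle=\frac12n^{-1/s}$ for all $t$.*

*Proof* For every $D$ there are $y_1,\dots,y_D\in E$ with $\frac12\|\lambda\|_s\le\|\sum\lambda_jy_j\|\le\|\lambda\|_s$. For $p\ge2$ take disjointly supported functions, and for $p<2$ use Dvoretzky's theorem [20]. Extend the coordinate functionals to $y_j^*\in E^*$ with $\|y_j^*\|\le2$.

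The span of $x_1,\dots,x_t$ has dimension at most $n$. If $D$ is large in terms of $n$, there are therefore two unused indices $j\neq j'$ for which $y_j^*-y_{j'}^*$ has norm at most $1/(2n)$ on this span. Let $\psi$ be a norm-preserving extension of that restriction, and put $v_t=y_j^*-y_{j'}^*-\psi$ and $u_t=y_j$.

The entries of the matrix $(\langle u_r,v_t\rangle)$ differ from those of the identity by at most $1/(2n)$. So there are $|\lambda_r|\le2$ with $\langle\sum\lambda_ru_r,v_t\rangle=1$ for all $t$. Take $x^*=\frac12n^{-1/s}\sum\lambda_ru_r$. □

## 3 Main results

We treat linear inequalities first, since both halves of the argument are used again for convex sets.

**Theorem 3.1** *In problem (A1), $N_E(m,\varepsilon)\le C\Psi_s(m,\varepsilon)$ for $2\le m\le\infty$, and $N_E(m,\varepsilon)\ge c\Psi_s(m,\varepsilon)$ for $\varepsilon^{-3}\le m\le\infty$. The constants $c,C>0$ depend only on $p$.*

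*Proof* The proof has five steps. Constants may change from line to line, and $q=p/(p-1)$. In Steps 1–3, $x^*$ is a solution with $\|x^*\|\le1$, $n$ is a positive integer and $\delta=n^{-1/s}$.

*Step 1. We define the cuts and prove the bound $C\varepsilon^{-s}$.*

We maintain $z,\omega\in L^p$, initially zero, and put $U=\{u:D_p(z+u,z)\le1/n\}$. Call a closed half-space $L\ni x^*$ *deep* if it misses $z+U$. To *cut with $L$* means to replace $(z,\omega)$ by the minimizer $(z^+,\omega^+)$ of
$$D_p(z',z)+D_p(\omega',\omega)\quad\text{over}\quad\{(z',\omega'):z'\in L,\ |z'|\le\omega'\}.$$
Pointwise minimization shows that $\omega^+=\max\{\omega,|z^+|\}$. Thus $\omega$ never decreases and $|z|\le\omega$.

The quantity $D_p(x^*,z)+D_p(|x^*|,\omega)$ is initially at most $2$. By Lemma 2.2(3), applied in $L^p\oplus_pL^p$, each deep cut lowers it by more than $1/n$. So there are fewer than $2n$ deep cuts. Since $D_p(|x^*|,\omega)\ge(p-1)\|\omega\|^p-p\|\omega\|^{p-1}$, we also have $\|\omega\|\le C$.

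Suppose $p<2$ and $u\in U$. Lemma 2.2(1) gives
$$\int_{0<|u|\le\omega}\omega^{p-2}u^2+\int_{|u|>\omega}|u|^p\le C\delta^2 .$$
Consequently, for $a\in L^q$,
$$
|\langle u,a\rangle|\le C\delta\Big(\int\omega^{2-p}a^2\Big)^{1/2}+C\delta^{2/p}\|a\|,\qquad \int\omega^{2-p}a^2\le C\|a\|^2,\tag{3.1}
$$
where the second estimate is Hölder's inequality. It follows that $\|u\|\le C\delta$ on $U$. For $p\ge2$ the same bound is immediate from Lemma 2.2(1).

Choose $n\asymp\varepsilon^{-s}$ with $C\delta\le\varepsilon$. If $f_i(z)>\varepsilon$, then $\{f_i\le0\}$ is deep, and it is found in one round. Hence $N_E\le2n\le C\varepsilon^{-s}$, also for $m=\infty$.

*Step 2. We estimate the functionals $a_i$.*

Let $m$ be finite. We maintain a subspace $V$, initially $\{0\}$, on which all $a_i$ are known. Among the functionals agreeing with $a_i$ on $V$, let $\hat a_i$ minimize
$$Q(a)=\|a\|^2\quad(p\ge2),\qquad Q(a)=\|a\|^q+\int\omega^{2-p}a^2\quad(p<2).$$
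The minimum does not decrease when $V$ or $\omega$ grows, and it is at most $Q(a_i)\le C$. So $\|\hat a_i\|\le C$, and we can fix $\nu\asymp\delta$ such that $e_i(u)=\langle u,a_i-\hat a_i\rangle$ always satisfies $|e_i|\le\nu/2$ on $U$.

Suppose that $u,u'\in U$ are adjoined to $V$. Let $d$ and $\Delta$ be the resulting changes in $\hat a_i$ and in the minimum. Then $e_i(u)=\langle u,d\rangle$, and likewise for $u'$. Since $d$ vanishes on the old $V$, the derivative of $Q$ at the old $\hat a_i$ vanishes at $d$. Lemma 2.2 therefore gives $\Delta\ge c\|d\|^2$ for $p\ge2$, and $\Delta\ge c\|d\|^q+\int\omega^{2-p}d^2$ for $p<2$. In both cases
$$e_i(u)^2+e_i(u')^2\le C\delta^2(\Delta+1/n).$$
For $p<2$ this follows from (3.1), because $\delta^{4/p}\Delta^{2/q}=\delta^2(1/n)^{1-2/q}\Delta^{2/q}$. Summing over $n$ such enlargements of $V$, we obtain for each $i$
$$
\sum\big(e_i(u)^2+e_i(u')^2\big)\le C\delta^2.\tag{3.2}
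$$

*Step 3. We prove the bound $C(\varepsilon^{-1}\log m)^{s/(s+1)}$.*

Put $\mu=4\nu$. We maintain $\xi\in\mathbb R^m$, initially zero, with Gibbs weights $w$. One round at $z$ supplies the data for Lemma 2.4 with $h_i(u)=f_i(z+u)$, and the lemma yields $u$ and $\beta$. A second round determines
$$L=\Big\{x:\sum\beta_if_i(x)\le0\Big\}\ni x^* .$$
If $L$ is deep, cut with it.

Otherwise choose $u'\in U$ with $z+u'\in L$, and evaluate $f$ at $z+u$ and $z+u'$. This reveals
$$\pi=\tfrac2\nu\big(e(u)^2+e(u')^2\big)\in[0,\nu]^m .$$
Record the point $z+u$, adjoin $u,u'$ to $V$, and replace $\xi$ by $\xi^+=\xi+f(z+u)-\pi$. By Lemma 2.3 and (2.2),
$$M_\mu(\xi^+)-M_\mu(\xi)\le\Lambda_{3\nu}(f(z+u))+\Lambda_\nu(-\pi)\le\tfrac12\langle w,\pi\rangle-\tfrac12\langle w,\pi\rangle=0 .$$

Stop when $n$ points have been recorded, which takes at most $8n$ rounds, and let $x$ be their mean. Then $\xi_i\le\mu\log m$ for all $i$, so (3.2) gives
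$$nf_i(x)=\xi_i+\sum\pi_i\le C\delta\log m .$$
Thus $\max_if_i(x)\le Cn^{-1-1/s}\log m$, which completes the upper bound.

*Step 4. We construct a hard instance.*

Let $m$ be finite, $n\ge2$, $\ell\ge2$, $\kappa=1/(10\ell)$ and $\gamma=\frac12\kappa n^{-1/s}$. Consider a procedure with $n-1$ rounds. Let $x_t$ and $\beta^t$ be its choices in round $t$, and let $x_n$ be its output. Put $Y_t=\operatorname{span}\{\beta^1,\dots,\beta^t\}$. The instance will be
$$
f_i(x)=\gamma+\langle x,a_i\rangle,\qquad a_i=\kappa\sum_{t=1}^n\big(R_t(i)-R_{t-1}(i)\big)v_t,\tag{3.3}
$$
where $v_t$ is chosen by Lemma 2.6 as soon as $x_t$ is known.

Start with $R_0\equiv1$ and $I_0=I$. Once $\beta^t$ is known, apply Lemma 2.5 three times to restrictions of $Y_t$:

- on $I_{t-1}$, obtaining a vector with support $B_t$;
- on $I_{t-1}\setminus B_t$, obtaining a vector with support $B_t'$;
- on $A_t=I_{t-1}\setminus(B_t\cup B_t')$, obtaining a vector $\alpha^t$.

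(The sets $B_t,B_t'$ are needed only in Theorem 3.2.) Put $R_t=1-\alpha^t$ on $A_t$ and $R_t=0$ elsewhere, and let $I_t=\{i\in A_t:\alpha_i^t=0\}$. Finally, put $R_n=0$ and $A_n=I_n=\emptyset$.

Since $v_j$ vanishes at $x_t$ for $j\ge t$, the values $f_i(x_t)$ involve only the terms $j<t$ of (3.3). Since $R_j\perp\beta^t$ for $j\ge t$, the functional $\sum_i\beta_i^ta_i$ involves only the terms $j\le t$. So every answer is determined at the moment when it is due.

The sets $X_t=I_{t-1}\setminus I_t$ partition $I$. For $i\in X_t$,
$$
a_i=-\kappa\big(\alpha_i^tv_t+(1-\alpha_i^t)v_{t+1}\big)\ \text{ if }i\in A_t,\qquad a_i=-\kappa v_t\ \text{ otherwise}.\tag{3.4}
$$
Hence $\|a_i\|\le10\ell\kappa=1$, and the point $x^*$ of Lemma 2.6 satisfies $f_i(x^*)=0$ for all $i$. On the other hand, $\langle x_n,a_i\rangle=0$ for every $i\in I_{n-1}$.

Each application of Lemma 2.5 to a set $A$ leaves at least $(1-1/\ell)|A|-n^2$ indices. As $1-1/\ell\ge e^{-2/\ell}$, we get
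$$|I_{n-1}|\ge me^{-6n/\ell}-n^2\ell .$$

*Step 5. We choose the parameters.*

Adding trivial constraints reduces the case $m=\infty$ to that of large finite $m$. Let $\varepsilon^{-3}\le m<\infty$ and $n=\lfloor c\Psi_s(m,\varepsilon)\rfloor$, where $c=c(s)$ is small. At least one round is always needed, because two opposite half-spaces tangent to the unit ball have no common $\varepsilon$-solution. So we may assume $n\ge2$. Then $\varepsilon^s\le c/2$, and $m$ is as large as we wish.

Take $\ell=1/(80\varepsilon n^{1/s})$, so that $\gamma=4\varepsilon$. For small $c$ we have $\ell\ge2$ and
$$\frac{6n}\ell\le480c\log m,\qquad n^2\ell\le(\log m)^2m^{s/(s+1)},\qquad\varepsilon^{-2}\le m^{s/(s+1)} .$$
Therefore, if $c$ is small enough,
$$|I_{n-1}|>2\varepsilon^{-2}.\tag{3.5}$$
In particular $f_i(x_n)=4\varepsilon$ for some $i$, and so $N_E\ge n$. □

**Theorem 3.2** *In problem (A2), $N^{\rm cvx}(m,\varepsilon)\asymp\Psi(m,\varepsilon)$ for all $2\le m\le\infty$, with absolute constants.*

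*Proof* The proof has six steps. In Steps 1–4 we assume only that the $f_i\ge0$ are convex, have nonexpansive gradients, and have a set $\Omega$ of common zeros that meets the unit ball. We put $x^*=P_\Omega0$ and find $x$ with $\|x\|\le2$ and $\sup_if_i(x)\le\varepsilon^2/2$.

*Step 1. We reach $\sup_if_i\le\eta^2$ in at most $2\eta^{-2}+1$ rounds.*

Let $z=P_K0$, where initially $K=H$. If $f_i(z)>\eta^2$, intersect $K$ with
$$\{v:f_i(z)+\langle v-z,\nabla f_i(z)\rangle\le0\}\supset\Omega .$$
By Lemma 2.1 this half-space has distance more than $\eta/\sqrt2$ from $z$. The claim follows because the new projection $z^+$ satisfies
$$\|z\|^2+\|z^+-z\|^2\le\|z^+\|^2\le\|x^*\|^2\le1.\tag{3.6}$$

*Step 2. We describe a procedure that reduces the residual by a fixed factor.*

Let $m<\infty$, $k=\lceil\log m\rceil$ and $k\eta^2\le1$. Suppose that $\|x^0\|\le2$ and $\max_if_i(x^0)\le\eta^2$. Take any integer $n\ge120\big(\eta^{-1}+(k/\eta)^{2/3}\big)$, and put
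$$\tau=\frac1n,\quad\sigma=\frac k{2n},\quad\delta=\frac1{\sqrt n},\quad r=\tau\delta,\quad\mu=\frac{\eta^2}{8k},\quad\nu=\frac\mu4 .$$
Since $n\ge120k$, direct substitution gives $\tau+\sigma\le1$, $\sigma\mu=\tau\eta^2/16$ and
$$
7\tau\le\eta,\quad\frac54\tau\eta^2\le\frac\nu3,\quad\frac{12r^2}\nu\le\frac\sigma2,\quad30r\eta\le\nu,\quad25r^2\le\frac{\tau\eta^2}{16}.\tag{3.7}
$$

The procedure maintains a point $x$, an anchor $\bar x$, a closed convex set $K\supset\Omega$ with $z=P_K0$, a finite-dimensional subspace $V$ and a penalty $\rho\in\mathbb R_+^m$. Initially $x=\bar x=x^0$, $K=H$, $V=\{0\}$ and $\rho=0$. Put $\Phi=M_\mu(f(x)-\rho)$, and let $w$ be the Gibbs weights of $f(x)-\rho$.

Whenever $V$ grows, we extend its orthonormal basis $(v_j)$, and we put
$$\hat a_i=\sum_j\frac{f_i(\bar x+t_jv_j)-f_i(\bar x)}{t_j}\,v_j,\qquad t_j=2^{-j}\sqrt\mu .$$
Each new basis vector costs one round. By Lemma 2.1,
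$$\|\hat a_i-P_V\nabla f_i(\bar x)\|\le\sqrt\mu.\tag{3.8}$$

An iteration begins by forming
$$
\begin{cases}
y=(1-\tau-\sigma)x+\sigma\bar x+\tau z,\qquad a_i=\nabla f_i(y),\\
h_i(u)=f_i(y)-f_i(x)+\langle u,a_i\rangle,\qquad U=\{u:\|u\|\le r\},\\
(u,\beta)\ \text{as in Lemma 2.4},\\
L=\{v:\sum_i\beta_i(f_i(y)+\langle v-y,a_i\rangle)\le0\}\supset\Omega .
\end{cases}
$$
The individual $a_i$ are not needed: two rounds at $y$, with weights $w$ and $\beta$, determine $u$, $\beta$ and $L$. The iteration then takes one of two forms.

- *Cut.* If $d(z,L)>\delta$, replace $K$ by $K\cap L$.
- *Descent.* Otherwise put $u'=\tau(P_Lz-z)\in U$ and adjoin $u,u'$ to $V$, obtaining new estimates $\hat a_i^+$. Put
$$x^+=y+u,\qquad\rho^+=\rho+\pi,\qquad\pi_i=\frac{12r^2}\nu\|\hat a_i^+-\hat a_i\|^2 .$$

We stop as soon as $\Phi\le\eta^2/2$. Until then the iterations are grouped into *periods*. A period ends when $\Phi$ is at least $\mu$ below its value $\bar\Phi$ at the start of the period. We then reset $\bar x=x$ and $V=\{0\}$.

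*Step 3. We show that each descent lowers $\Phi$ by at least $\tau\eta^2/8$.*

We argue by induction. Assume that all earlier descents had this effect, and that all anchors so far satisfy $\|\nabla f_i(\bar x)\|\le2\eta$. Then $\Phi\le\eta^2$, and at most $4k$ periods have begun.

By (3.8), $\|\hat a_i\|\le3\eta$. Within a period the increments of $\hat a_i$ are mutually orthogonal, so the $\pi_i$ of that period sum to at most $108r^2\eta^2/\nu\le\nu$. Hence $\rho_i\le4k\nu=\eta^2/8$, and Lemma 2.3(4) gives
$$\max_if_i(x)\le\Phi+\eta^2/4\le\tfrac54\eta^2.\tag{3.9}$$
In particular $\|\nabla f_i(x)\|\le2\eta$, so the bound on the anchors persists.

A descent gives $x^+=(1-\tau-\sigma)x+\sigma\bar x+\tau(z+u/\tau)$. Thus always
$$\|x\|\le\max\{\|x^0\|,\|x^*\|+\delta\}\le2.\tag{3.10}$$
From $x^+-\bar x=(1-\sigma)(x-\bar x)+\tau(z+u/\tau-x)$ we obtain $\|x-\bar x\|\le4\tau/\sigma$. So $\|y-x\|\le7\tau\le\eta$ and $\|a_i\|\le3\eta$. It follows that $|e_i|\le6r\eta\le\nu/2$ on $U$, as Lemma 2.4 requires. It also follows that $\lambda_i:=\|a_i-\nabla f_i(\bar x)\|\le5\eta$.

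Now consider a descent. Both $u$ and $u'$ lie in the enlarged subspace. Write
$$a_i-\hat a_i=(a_i-\nabla f_i(\bar x))+(\nabla f_i(\bar x)-\hat a_i^+)+(\hat a_i^+-\hat a_i)$$
and apply (3.8) to the middle term. This gives
$$
\frac1\nu\langle w,e(u)^2+e(u')^2\rangle\le\frac{6r^2}\nu\langle w,\lambda^2\rangle+24r^2+\frac12\langle w,\pi\rangle.\tag{3.11}
$$

Let $l_i$ be the linearization of $f_i$ at $y$. By Lemma 2.1, $l_i(x)\le f_i(x)$ and $l_i(\bar x)\le f_i(\bar x)-\lambda_i^2/2$. Moreover $\sum\beta_il_i(P_Lz)\le0$ and $y+u'=(1-\tau-\sigma)x+\sigma\bar x+\tau P_Lz$. Therefore
$$\langle\beta,h(u')\rangle\le\Big\langle\beta,\,-\tau f(x)+\sigma\big(f(\bar x)-f(x)\big)-\frac\sigma2\lambda^2\Big\rangle .$$
By (2.1), Lemma 2.3(1) and (3.7),
$$
\langle\beta,h(u')\rangle-\nu\,\mathrm{KL}(\beta|w)\le\Lambda_{\nu/3}(-\tau f(x))+\Lambda_{\nu/3}\big(\sigma(f(\bar x)-f(x))\big)+\Lambda_{\nu/3}\Big(-\frac{12r^2}\nu\lambda^2\Big).
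$$

By (3.7) and (3.9), Lemma 2.3(3) applies to the first and third terms on the right. The first is at most $-\frac\tau2\langle w,f(x)\rangle\le-\frac\tau2\Phi\le-\tau\eta^2/4$. The third is at most $-\frac{6r^2}\nu\langle w,\lambda^2\rangle$. For the second, note that $\sigma\mu\le\nu/3$ and that $\rho$ has not decreased during the period. So it is at most
$$\sigma\Lambda_\mu(f(\bar x)-f(x))=\sigma\big(M_\mu(f(\bar x)-\rho)-\Phi\big)\le\sigma(\bar\Phi-\Phi)\le\sigma\mu=\frac{\tau\eta^2}{16}.$$

Finally, $f(x^+)-f(x)\le h(u)+r^2/2$. Combining these estimates with (2.2) and (3.11), we get
$$\Phi^+-\Phi\le\frac{r^2}2+\Lambda_{3\nu}(h(u))+\Lambda_\nu(-\pi)\le25r^2-\frac{\tau\eta^2}4+\frac{\tau\eta^2}{16}\le-\frac{\tau\eta^2}8 .$$

*Step 4. We complete the upper bound.*

By Step 3 there are at most $4n$ descents, and by (3.6) at most $n$ cuts. Each iteration takes at most five rounds. When the procedure stops, (3.9) gives $\max_if_i(x)\le\frac34\eta^2$.

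Step 1 alone gives the bound $C\varepsilon^{-2}$. This suffices if $m=\infty$ or $k\ge2\varepsilon^{-2}$. Otherwise, use Step 1 with $\eta^2=1/k$. Then use Step 2, with the least admissible $n$, for $\eta^2=(3/4)^j/k$, $j=0,1,\dots$, as long as $\eta^2>\varepsilon^2/2$. Summing geometric series, the number of rounds is at most
$$C\big(k+\varepsilon^{-1}+(k/\varepsilon)^{2/3}\big)\le C'\Psi(m,\varepsilon).$$
By (3.10) the output has norm at most $2$.

*Step 5. We show that $N^{\rm cvx}\ge c/\varepsilon$, already for two sets.*

Consider a procedure with query points $x_1,\dots,x_{n-1}$ and output $x_n$. Once $x_t$ is known, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t$ and $v_1,\dots,v_{t-1}$. Put $\theta_0=n^{-1/2}$ and $\theta_j(x)=\langle x,v_j\rangle$. Define $C_1$ by the equations $\theta_j=\theta_{j-1}$ with odd $j\le n$, and $C_2$ by those with even $j\le n$. Let all other sets be $H$.

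The unit vector $n^{-1/2}\sum v_j$ lies in $\Omega$. The answers at $x_t$ involve only $v_1,\dots,v_t$, so the construction is consistent. Since $\theta_n(x_n)=0$,
$$d(x_n,C_1)^2+d(x_n,C_2)^2\ge\frac12\sum_{j=1}^n\big(\theta_j(x_n)-\theta_{j-1}(x_n)\big)^2\ge\frac1{2n^2}.$$
So a successful procedure has $n\ge1/(2\varepsilon)$. As at least one round is always needed, the claim follows. If $m<\varepsilon^{-3}$, then $\Psi\asymp\varepsilon^{-1}$ and the proof is complete.

*Step 6. We show that $N^{\rm cvx}\ge c\Psi_2(m,\varepsilon)$ for $m\ge\varepsilon^{-3}$.*

Together with Step 5 this proves the theorem. We may take $m$ finite. For half-spaces with *unit* normals, a round of (A2) can be simulated by a round of (A1). We therefore repeat Steps 4 and 5 of the proof of Theorem 3.1, with $s=2$ and orthonormal $v_t$, and we add to each $a_i$ an orthogonal vector $d_i$ so that $\|a_i+d_i\|=1$.

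We first construct the Gram matrix of the $d_i$. Norms on $\mathbb R^m$ are Euclidean. Let $\Delta_t$ be the diagonal matrix with entries $\|a_i\|$ for $i\in X_t$ and zero elsewhere. By (3.4), $\|\Delta_t\|\le1/5$.

Let $t\ge2$ and $\beta\in Y_{t-1}$. Using (3.4), the inequality $\alpha^2+(1-\alpha)^2\le2\ell\alpha+1$ on $[0,\ell]$, and the quadratic identities of Lemma 2.5, we get
$$\|\Delta_t\beta\|^2\le3\ell\kappa^2\sum_{i\in I_{t-1}}\beta_i^2\le3\ell^2\kappa^2\sum_{i\in B_{t-1}}\beta_i^2 .$$
The same holds with $B_{t-1}'$. Hence there are matrices $W_t,W_t'$ of norm at most $1/5$ that agree with $\Delta_t$ on $Y_{t-1}$ and whose columns vanish outside $B_{t-1}$ and $B_{t-1}'$, respectively. Put $W_1=W_1'=0$, and let $Z_t$ be the symmetric part of
$$(\Delta_t-W_t)^{\mathsf T}(\Delta_t-W_t').$$

Then $Z_t$ vanishes on $Y_{t-1}$ and $\|Z_t\|\le4/25$. Since $X_t,B_{t-1},B_{t-1}'$ are disjoint, $Z_t$ has the same diagonal as $\Delta_t^2$. Its rows and columns vanish outside $X_{t-1}\cup X_t$ (with $X_0=\emptyset$). Summing even and odd indices separately gives $\|Z_1+\dots+Z_t\|\le8/25$. So $\Gamma_t=\mathrm{Id}-Z_1-\dots-Z_t$ is positive definite. The matrix $\Gamma=\Gamma_n$ has norm at most $2$, has diagonal entries $1-\|a_i\|^2$, and agrees with $\Gamma_t$ on $Y_t$.

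Next we realize $\Gamma$ in $H$ while the procedure runs. Put $Y_0=\{0\}$ and $Y_n=\mathbb R^m$. We build linear maps $G_t:Y_t\to H$ that are isometric for the inner product defined by $\Gamma$, as follows.

- When $x_t$ is known, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t$, to $v_1,\dots,v_{t-1}$ and to the range of $G_{t-1}$.
- When $Y_t$, and hence $\Gamma_t$, is known, extend $G_{t-1}$ to $G_t$. Send the $\Gamma_t$-orthogonal complement of $Y_{t-1}$ in $Y_t$ to vectors orthogonal to $x_1,\dots,x_t$ and $v_1,\dots,v_t$.

Let $d_i$ be the image under $G_n$ of the $i$th coordinate vector, and put
$$C_i=\{x:\gamma+\langle x,a_i+d_i\rangle\le0\}.$$
Every $d_i$ is orthogonal to every $v_t$. So $\|a_i+d_i\|=1$, and $\frac1{2\sqrt n}\sum v_t\in\Omega$.

The additional answers are also determined in time. First, $\sum_i\beta_i^td_i=G_t\beta^t$. Second, let $G_{t-1}\zeta$ be the projection of $x_t$ onto the range of $G_{t-1}$. It is also the projection of $x_t$ onto the range of $G_n$, so $\langle x_t,d_i\rangle=(\Gamma\zeta)_i=(\Gamma_{t-1}\zeta)_i$.

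If $\|x_n\|\le2$, then $\sum_i\langle x_n,d_i\rangle^2\le8$. By (3.5), some $i\in I_{n-1}$ has $|\langle x_n,d_i\rangle|<2\varepsilon$. For this $i$ we have $\langle x_n,a_i\rangle=0$, and $\gamma=4\varepsilon$, so $d(x_n,C_i)>2\varepsilon$. Thus $n-1$ rounds do not suffice. □

**Remark 3.3** Theorems 3.1 and 3.2 relate to earlier work as follows.

(a) For Euclidean linear feasibility with $m\ge\varepsilon^{-3}$, they remove the logarithmic gap between Theorems KS and KOS. They also give the optimal order in every infinite-dimensional $L^p$, $1<p<\infty$.

(b) For convex sets, the smoothing bound $\varepsilon^{-1}\sqrt{\log m}$ is not optimal. At $\log m=\varepsilon^{-1/2}$ it is $\varepsilon^{-5/4}$, whereas the true order is $\varepsilon^{-1}$.

(c) The upper bounds use only probability vectors as weights, as in (1.1), while the lower bounds allow signed weights.

We count rounds and not arithmetic operations. We make no claim about randomized procedures or about general quasi-$\phi$-nonexpansive mappings.

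## 4 Deduced theorems

Taking $m=\infty$ in Theorem 3.2 answers the question raised by (1.1) in the case of projections.

**Theorem 4.1** *Let $H$ be infinite-dimensional. Apply (1.1) with $K_0=H$, $x_0=0$ and $T_i=S_i=P_{C_i}$, choosing the weights by any deterministic rule based on the distances and block vectors computed so far. For each $n\ge1$ there is an instance of (A2) with $\sup_id(x_n,C_i)\ge c/\sqrt n$, where $c>0$ is absolute. Accuracy of order $1/\sqrt n$ is attained in $n$ rounds by cutting with one violated set at a time.*

*Proof* The point $x_n$ is produced in $2n$ rounds and has norm at most $1$, so Theorem 3.2 applies. The last assertion is Step 1 of its proof. □

The optimal rate is compatible with the strong convergence in Theorem PK.

**Theorem 4.2** *In problem (A2), one can generate points $x^{(1)},x^{(2)},\dots$ deterministically so that $x^{(j)}$ is available after at most $C\Psi(m,2^{-j})$ rounds in total, $\sup_id(x^{(j)},C_i)\le2^{-j}$, and $x^{(j)}\to P_\Omega0$ strongly.*

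*Proof* For each $j$, run the procedure of Theorem 3.2 afresh with $\varepsilon=2^{-j}$, replacing every $n$ by $n+j$. This adds $O(j^2)$ rounds. Since $\Psi(m,\varepsilon)\ge1/\varepsilon$ and $\Psi(m,\varepsilon/2)\ge2^{2/3}\Psi(m,\varepsilon)$, the total is as stated.

By (3.6) and (3.10), $\|x^{(j)}\|\le\|P_\Omega0\|+j^{-1/2}$. Every weak cluster point lies in $\Omega$ and has norm at most $\|P_\Omega0\|$, so it equals $P_\Omega0$. Hence the sequence converges weakly and its norms converge to $\|P_\Omega0\|$. Strong convergence follows. □

## 5 Applications

We first consider common zeros of maximal monotone operators, as in [5, Section 5], in the case of subdifferentials. Let $g_i$ be proper lower semicontinuous convex functions on $H$ with $\min g_i=0$. Let $T_i=(\mathrm{Id}+\partial g_i)^{-1}$, and let $f_i(x)=\min_y\{g_i(y)+\frac12\|x-y\|^2\}$. Then $f_i$ is convex, its gradient $\mathrm{Id}-T_i$ is nonexpansive, and its zeros are those of $\partial g_i$ [18]. So a round returns the values $f_i(x)$ and one weighted sum of resolvents.

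**Theorem 5.1** *Let $H$ be infinite-dimensional, $2\le m\le\infty$ and $0<\varepsilon\le1/2$. For $m$ such functions with a common minimizer in the unit ball, the optimal worst-case number of rounds in which a block procedure finds $x$ with $\|x\|\le2$ and $\sup_i\|x-T_ix\|\le\varepsilon$ is of order $\Psi(m,\varepsilon)$.*

*Proof* Steps 1–4 of Theorem 3.2 apply, and $\|x-T_ix\|^2\le2f_i(x)$. Indicator functions give the lower bound. □

Finally we return to the problem of Theorem KS. Vectors $a_1,\dots,a_m$ in the unit ball of $H$ have *margin at least $\gamma$* if $\langle x^*,a_i\rangle\ge\gamma$ for some $\|x^*\|\le1$ and all $i$.

**Theorem 5.2** *Let $H$ be infinite-dimensional, $0<\gamma\le1$ and $m\ge(4/\gamma)^3$. For data of margin at least $\gamma$, the optimal worst-case number of products $x\mapsto(\langle x,a_i\rangle)_i$ and $\beta\mapsto\sum\beta_ia_i$ with which a deterministic algorithm finds $x$ such that $\langle x,a_i\rangle>0$ for all $i$ is of order*
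$$\min\{\gamma^{-2},(\gamma^{-1}\log m)^{2/3}\}.$$

*Proof* For the upper bound, apply Theorem 3.1 to $f_i(x)=\gamma-\langle x,a_i\rangle$ with $\varepsilon=\gamma/2$. For the lower bound, note that at least one product is always needed, and use the instance (3.3) with $\varepsilon=\gamma/4$. Its vectors $-a_i$ have margin at least $\gamma$, and the output is orthogonal to those with $i\in I_{n-1}$. □
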